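\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,algorithm}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\row}{\operatorname{row}}

\title{Low Rank Pure Quaternion Approximation\\ within a Constant Factor of the Optimum}
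\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color image can be stored as a pure quaternion matrix, that is, a quaternion matrix with zero real part. Song, Ding and Ng asked for the nearest pure quaternion matrix of rank $r$ in the Frobenius norm and proposed a local method. We show that this problem can be approximated within some constant factor, but not within every constant factor unless $\mathrm{P}=\mathrm{NP}$. Our deterministic algorithm returns a pure matrix of rank at most $r$ whose error is at most $C$ times the global minimum. The constant $C$ is very large, but it does not depend on the size, the rank or the conditioning. In exact arithmetic, with eigenvalue decompositions as basic operations, the running time is polynomial in the size and in $\log(\sigma_1/\sigma_{r+1})$, where $\sigma_i$ are the singular values of the input. The algorithm rounds an explicit convex program whose value equals the squared optimal error up to absolute constants. In the other direction, there is an absolute $\epsilon_1>0$ such that approximation within the factor $1+\epsilon_1$ is NP-hard, for rational input written in binary and $r$ part of the input.
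\end{abstract}

\section{Introduction}

Let $A_1,A_2,A_3\in\R^{m\times n}$ be the red, green and blue channels of an image. Many methods in color image processing work with the single quaternion matrix $\bA=A_1\qi+A_2\qj+A_3\qk$, and compress it by truncating the quaternion singular value decomposition (QSVD) \cite{zhang}. The truncation usually has a nonzero real part, so it is no longer an image, and deleting that part can multiply the rank by four. For this reason Song, Ding and Ng \cite{sdn} introduced the problem
\begin{equation}\label{main}
e_r(\bA):=\min\big\{\|\bA-\bX\|_{\rm F}:\ \bX\in\Hq^{m\times n},\ \rank(\bX)\le r,\ \re(\bX)=0\big\},
\end{equation}
where $\bA$ is pure and $1\le r\le\min\{m,n\}$. The same constraint is used in color image inpainting \cite{chenng}. In \cite{sdn} the rank is required to equal $r$. This makes no difference to our results, since a smaller rank can be raised to $r$ by adding a tiny multiple of $\qi$ to the diagonal entries one at a time.

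The QSVD error can be far below $e_r(\bA)$. For $0<\delta<1$, consider
$$
\bA=\begin{pmatrix}\qk&\delta\qi\\ \delta\qi&0\\ \delta\qj&0\end{pmatrix}.
$$
Replacing the two zeros by suitable quaternions of modulus $\delta^2$ gives a matrix of rank one, so the QSVD error for $r=1$ is at most $\sqrt2\,\delta^2$. On the other hand, a pure matrix $X_1\qi+X_2\qj+X_3\qk$ of rank one satisfies
$$
\rank\,[X_1\ X_2\ X_3]+\rank\,[X_1^T\ X_2^T\ X_3^T]\le4,
$$
as follows from \eqref{scale} below by letting $\theta\to0$. For $\bA$ these two real matrices have three and two singular values of size at least $\delta$. Hence $e_1(\bA)\ge\delta$. To prove that an algorithm for \eqref{main} is nearly optimal, one therefore needs a new lower bound for $e_r(\bA)$.

\subsection{The Contribution}

The method of \cite{sdn} alternates between the two constraints. Its analysis rests on the local theory of Andersson and Carlsson \cite{ac} and concerns inputs in an unspecified neighborhood of the feasible set. For other inputs a heuristic initialization is offered. Guarantees for general structured low rank approximation are restricted in similar ways. The Newton-type method of \cite{ss} is local, and the convex relaxation of \cite{cif} is proved exact for small noise. Algebraic methods \cite{kst,oss} find the global minimum by enumerating critical points, which is feasible only for small sizes. Global approximation bounds are known for some other structures, at the price of a larger rank \cite{mmw} or of a factor that grows with the dimension \cite{amsel}. We know of no published approximation ratio or hardness result for \eqref{main}.

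We prove three results. All constants in them are absolute.
\begin{enumerate}[(1)]
\item For every pure $\bA$ of rank greater than $r$, one can compute a pure $\bX$ with $\rank(\bX)\le r$ and $\|\bA-\bX\|_{\rm F}\le C\,e_r(\bA)$. The number of exact arithmetic operations and eigenvalue decompositions is polynomial in $m$, $n$ and $\log(\sigma_1(\bA)/\sigma_{r+1}(\bA))$ (Theorem \ref{thm:main}).
\item After a normalization of $\bA$, the value of the convex program \eqref{sdp} lies between two constant multiples of $e_r(\bA)^2$ (Theorem \ref{thm:main}). Up to these constants, it plays the role that the Eckart--Young formula plays without the purity constraint.
\item For some $\epsilon_1>0$, it is NP-hard to approximate $e_r(\bA)$ within the factor $1+\epsilon_1$ (Theorem \ref{thm:hard}). Here $r$ is part of the input, and the hard instances have rational entries of exponential magnitude.
\end{enumerate}
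The constant $C$ produced by the proof is far too large for practical use. The results settle a question of complexity, and we report no experiments.

Our starting point is that the real representation of a pure matrix has a zero block. It can therefore be rescaled along a one-parameter family without changing its rank. Problem \eqref{main} becomes the task of finding one weight matrix of small trace that controls the whole family. The main difficulty is to avoid paying for the same error again at each parameter value and at each order of magnitude of the singular values.

Several ingredients are borrowed. Scaling a real representation by one parameter goes back to the formula for the real stability radius \cite{qiu}, and Lemma \ref{lem:forms} is a principle stated by Karow \cite{karow}. The passage from the Frobenius norm to a weighted spectral norm is an elementary case of Pietsch factorization. Lemma \ref{lem:sweep} combines a stopping rule in the spirit of Cuculescu \cite{cuc} with the determinant potential of Lai and Wei \cite{lw}. The rounding follows the pattern used with knapsack cover inequalities \cite{carr}. The labeling of vertices in Section \ref{sec:hard} was suggested by Pisier's separated quantum expanders \cite{pisier}.

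The paper has the following structure. Section \ref{sec:pre} introduces the scaled family and its basic properties. Section \ref{sec:relax} defines the convex program and shows that it bounds $e_r(\bA)$ from below. Section \ref{sec:round} gives the algorithm, Section \ref{sec:hard} proves the hardness result, and Section \ref{sec:con} lists open questions.

\section{Mathematical Preliminaries}\label{sec:pre}

Boldface letters denote quaternion objects, and all other matrices are real. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\preceq$ for the semidefinite order, and $P_{\cY}$ for the orthogonal projector onto a subspace $\cY$. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. To \emph{compute} an object means to obtain it by polynomially many exact arithmetic operations, comparisons and eigenvalue decompositions.

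\subsection{The Real Representation and Its Scalings}

Identify $x_0+x_1\qi+x_2\qj+x_3\qk\in\Hq^n$ with $(x_0;x_1;x_2;x_3)\in\R^{4n}$. For $\bA\in\Hq^{m\times n}$, let $\hat A\in\R^{4m\times4n}$ be the matrix of $\mathbf x\mapsto\bA\mathbf x$. The map $\bA\mapsto\hat A$ preserves products and turns conjugate transposes into transposes. The singular values of $\hat A$ are those of $\bA$, each repeated four times \cite{zhang}.

On $\R^{4m}$ and on $\R^{4n}$, let $J_0$ be the projector onto the coordinates $x_0$, and let $J_1=I-J_0$. In the corresponding $2\times2$ partition of $\hat A$, the upper left block is $\re(\bA)$. For pure $\bA$ and $\gamma>0$ put
$$
A(\gamma)=\begin{pmatrix}0&\hat A_{01}\\ \hat A_{10}&\gamma\hat A_{11}\end{pmatrix}.
$$
Then $A(1)=\hat A$, and $\|A(\gamma)\|\le\|\bA\|$ for $\gamma\le1$ by convexity. Because of the zero block,
\begin{equation}\label{scale}
A(\theta\gamma)=(J_0+\theta J_1)\,A(\gamma)\,(\theta^{-1}J_0+J_1),\qquad \theta>0.
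\end{equation}
In particular $\rank A(\gamma)=4\rank(\bA)$. The next two statements show that an approximate rank bound for the whole family yields a pure approximant. Their proofs are in the Appendix.

\begin{lemma}[cf.\ \cite{karow}]\label{lem:forms}
Let $F,G$ be real symmetric matrices, and let $\eta>0$ be given. Suppose that every convex combination of $F$ and $G$ has at least $k$ eigenvalues not smaller than $\eta$. Then one can compute a $k$-dimensional subspace on which both $F$ and $G$ are positive definite.
\end{lemma}

\begin{proposition}\label{prop:spec}
Let $\bA$ be pure, let $1\le r<\min\{m,n\}$, and let $\theta>0$ be given. Suppose that $\sigma_{4r+1}(A(\gamma))\le\theta$ for all $\gamma\in(0,1]$. Then one can compute a pure $\bX$ with $\rank(\bX)\le r$ and $\|\bA-\bX\|\le409\,\theta$.
\end{proposition}

\subsection{Coherent Sequences}

Until the end of Section \ref{sec:round}, $\bA$ is a fixed pure matrix of rank greater than $r$. Multiplying it by a power of two, we assume that
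\begin{equation}\label{normal}
4\max\{m,n\}\le\sigma_{r+1}(\bA)^2<16\max\{m,n\}.
\end{equation}
Put $N=4n$, $\rho=4r$ and $L=\lceil\log_2\|\bA\|\rceil$. For $0\le l\le L$ let
$$
M_l=A(2^{-l}),\qquad G_l=I+M_l^TM_l,\qquad\text{so that}\qquad I\preceq G_l\preceq8^LI.
$$
Vectors are carried from index $l$ to index $k$ by the diagonal contraction
$$
T_{kl}=2^{l-k}J_0+J_1\quad(k\ge l),\qquad T_{kl}=J_0+2^{k-l}J_1\quad(k\le l).
$$
By \eqref{scale},
\begin{equation}\label{transport}
M_kT_{kl}=T_{lk}M_l,\qquad T_{kl}G_kT_{kl}\preceq G_l .
\end{equation}

\begin{definition}
A sequence $\Phi_0,\dots,\Phi_L$ of $N\times N$ matrices is \emph{coherent} if $0\preceq\Phi_l\preceq I$ and $T_{kl}\Phi_lT_{kl}\preceq\Phi_k$ for all $k,l$. A subspace of $\R^N$ is \emph{split} if it is invariant under $J_0$. A positive semidefinite $N\times N$ matrix is \emph{$c$-large} if at most $\rho$ of its eigenvalues are smaller than $c$.
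\end{definition}

Suppose that subspaces $S_l$ satisfy $T_{kl}S_l=S_k$, and that matrices $H_l\succeq I$ satisfy $T_{kl}H_kT_{kl}\preceq H_l$. Let $\Lambda_l$ be the \emph{inverse of $H_l$ on $S_l$}, meaning the inverse of the compression of $H_l$ to $S_l$, extended by zero. Then
$$
u^T\Lambda_lu=\max\{(u^Tx)^2:\ x\in S_l,\ x^TH_lx\le1\},
$$
which shows that $(\Lambda_l)$ is coherent. In particular, for each $t>0$ the resolvents
$$
\Phi^t_l=\varphi_t(G_l),\qquad \varphi_t(\lambda)=\frac{t}{\lambda+t},
$$
form a coherent sequence. They increase with $t$, and
\begin{equation}\label{pf}
(1-\varphi_{s})\,\varphi_t=\frac{t}{t-s}\,(\varphi_t-\varphi_{s}),\qquad s\ne t.
\end{equation}

\begin{lemma}\label{lem:var}
Let $\Omega_l^t=J_1\Phi^t_lJ_1-J_0\Phi^t_lJ_0$.
\begin{enumerate}[(1)]
\item If $l\le k$, then $(\Phi^t_k-\Phi^t_l)^2\preceq4(\Omega^t_k-\Omega^t_l)\preceq4I$.
\item If $l_0\le l\le l_1$, then $\Phi^t_l\preceq2\Phi^t_{l_0}+2\Phi^t_{l_1}$ and $I-\Phi^t_l\preceq2(I-\Phi^t_{l_0})+2(I-\Phi^t_{l_1})$.
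\end{enumerate}
\end{lemma}

\begin{proof}
We omit the superscript $t$.

(1) Let $q_l(y)=|y|^2+y^TG_ly/t$ and $T=T_{kl}$. By \eqref{transport} and the inequality $|y-Ty|^2\le|y|^2-|Ty|^2$, we have $q_k(Ty)\le q_l(y)-|y-Ty|^2$. Take $x=J_1x$, and put $y=\Phi_lx$ and $y'=\Phi_kx$. Since $Tx=x$ and $q_l(y)=x^Ty$,
$$
|y'-Ty|^2\le q_k(y'-Ty)=x^Ty'-2x^Ty+q_k(Ty)\le x^T(y'-y)-|y-Ty|^2 .
$$
Thus $|(\Phi_k-\Phi_l)x|^2\le2x^T(\Phi_k-\Phi_l)x$. For $x=J_0x$ the same holds with $k$ and $l$ exchanged. Writing a general $x$ as $J_0x+J_1x$ gives the first inequality, and the second is clear.

(2) Each of the pairs $\{T_{l_0l},T_{l_1l}\}$ and $\{T_{ll_0},T_{ll_1}\}$ has the form $\{\theta J_0+J_1,\,J_0+\theta'J_1\}$ with $\theta,\theta'\in(0,1]$. So $I$ is a linear combination of either pair with coefficients in $[0,1]$. The first pair and coherence give the first inequality. For the second, consider the quadratic form
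$$
h_l(y)=y^T(I-\Phi_l)y=\min_x\big(|y-x|^2+x^TG_lx/t\big).
$$
It satisfies $h_l(T_{lk}y)\le h_k(y)$ by \eqref{transport}, and we use the second pair.
\end{proof}

The following lemma approximates the vectors $\Phi_lF\beta$, for all $l$ at once, by one subspace whose dimension does not depend on $L$.

\begin{lemma}\label{lem:sweep}
Let $(\Phi_l)$ be coherent, let $0<\eta\le1$, and let $F$ be a matrix with $J_aF=F$ for some $a\in\{0,1\}$. One can compute at most $\eta^{-2}\log_2\det(I+F^TF)$ pairs $(l_\nu,y_\nu)$ with $y_\nu y_\nu^T\preceq\Phi_{l_\nu}$, and decompositions $\Phi_l=\Gamma_l+D_l$, such that $\Gamma_l$ is a sum of some of the matrices $T_{ll_\nu}y_\nu y_\nu^TT_{ll_\nu}$ and
$$
D_l\succeq0,\qquad F^TD_lF\preceq\eta^2(I+F^T\Phi_lF).
$$
Consequently, the split subspace $\cY$ spanned by all $J_0y_\nu$ and $J_1y_\nu$ satisfies
\begin{equation}\label{cover}
\dist(\Phi_lF\beta,\cY)^2\le\eta^2\,\beta^T(I+F^T\Phi_lF)\beta\qquad\text{for all $l$ and $\beta$}.
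\end{equation}
\end{lemma}

\begin{proof}
Let $a=1$. For $a=0$ the indices are visited in the opposite order. Start from $\Gamma=0$ and visit $l=0,\dots,L$. On passing from $l-1$ to $l$, replace $\Gamma$ by $T_{l,l-1}\Gamma T_{l,l-1}$. This keeps $D=\Phi_l-\Gamma\succeq0$ by coherence. It leaves $B=I+F^T\Gamma F$ unchanged, because $T_{l,l-1}F=F$.

While some $\beta$ satisfies $\beta^TF^TDF\beta>\eta^2\beta^TB\beta$, record the pair $(l,y)$ with
$$
y=DF\beta/(\beta^TF^TDF\beta)^{1/2},
$$
and add $yy^T$ to $\Gamma$. We have $yy^T\preceq D$, and the rank of $D$ drops, so there are at most $N$ steps for each $l$. Moreover $(y^TF\beta)^2>\eta^2\beta^TB\beta$. Hence $\det B$ is multiplied by $1+y^TFB^{-1}F^Ty>1+\eta^2\ge2^{\eta^2}$. Since $B\preceq I+F^TF$ throughout, the bound on the number of pairs follows.

Let $\Gamma_l$ and $D_l$ be the values on leaving $l$. Then \eqref{cover} holds because the range of $\Gamma_l$ lies in $\cY$ and $D_l^2\preceq D_l$.
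\end{proof}

\section{A Convex Relaxation}\label{sec:relax}

For $i\in\mathbb Z$ let
$$
\psi_i=\varphi_{8^i}-\varphi_{8^{i-1}},\qquad \Psi^i_l=\psi_i(G_l).
$$
The matrix $\Psi^i_l$ is a smoothed projector onto the directions in which $G_l$ has size about $8^i$. We have $\psi_i\ge0$, $\sum_i\psi_i=1$, and $\psi_i\ge7/18$ on $[8^{i-1},8^i]$. Hence
\begin{equation}\label{frame}
0.15\,I\preceq\sum_{i=1}^L(\Psi_l^i)^2\preceq I .
\end{equation}
For a tuple $Q=(Q_1,\dots,Q_L)$ of symmetric $N\times N$ matrices put $\Pi_l(Q)=\sum_{i=1}^L\Psi^i_lQ_i\Psi^i_l$. Let $\lambda_1\le\lambda_2\le\cdots$ denote eigenvalues. Our relaxation is
\begin{equation}\label{sdp}
\begin{array}{cl}
\min&\cost(Q):=\displaystyle\sum_{i=1}^L8^i\tr Q_i,\\[4mm]
{\rm s.t.}&0\preceq Q_i\preceq I\quad(1\le i\le L),\\[1mm]
&\displaystyle\sum_{\nu=1}^{\rho+\delta}\lambda_\nu(\Pi_l(Q))\ge\frac\delta8\quad(0\le l\le L,\ 1\le\delta\le N-\rho).
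\end{array}
\end{equation}
Informally, $Q_i$ collects the directions that are removed at the price $8^i$, and at every $l$ all but $\rho$ directions must be removed. A sum of smallest eigenvalues is concave, so \eqref{sdp} is a convex program. Denote its value by $v_r(\bA)$.

\begin{theorem}\label{thm:lower}
Under \eqref{normal}, $v_r(\bA)\le C\,e_r(\bA)^2$.
\end{theorem}

\begin{proof}
Let $\bX$ be a minimizer in \eqref{main}, let $\mathbf E=\bA-\bX$, and let $S_l=\ker X(2^{-l})$. By \eqref{scale}, $\dim S_l\ge N-\rho$ and $T_{kl}S_l=S_k$. Put
$$
H=I+2J_0\hat E^T\hat EJ_0+2J_1\hat E^T\hat EJ_1 .
$$
This matrix commutes with $J_0$. Since $e_r(\bA)^2\ge\sigma_{r+1}(\bA)^2\ge N$, we have $\tr H\le9e_r(\bA)^2$. For $x\in S_l$ we have $M_lx=E(2^{-l})x$, and so $x^TG_lx\le x^THx$. Let $K_l$ be the compression of $H$ to $S_l$.

For $s>0$ let $d(s)=\sum_{h>s}\log_2(1+h/s)$, where $h$ runs over the eigenvalues of $H$ with multiplicity. From $\log_2(1+x)\le2\sqrt x$ we get
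\begin{equation}\label{dsum}
\sum_{i\in\mathbb Z}8^is\;d(8^is)\le4\tr H\qquad\text{for every }s>0.
\end{equation}

First, fix $s>0$ and $0<\eta\le1$. Let $S_l(s)$ be the spectral subspace of $K_l$ for $[s,\infty)$. We construct a split subspace $\cY'$ with
\begin{equation}\label{c1}
\dim\cY'\le2\eta^{-2}d(\eta^2s),\qquad \dist(x,\cY')\le3\eta|x|\quad\text{for all $l$ and }x\in S_l(s).
\end{equation}
Let $F\succeq0$ be such that $F^2$ is $H/(\eta^2s)$ with its eigenvalues in $[0,1]$ replaced by zero, and put $F_a=J_aF$. Let $\Lambda_l$, $\Lambda_l'$ and $\Lambda_l''$ be the inverses on $S_l$ of $I$, $I+F_1F_1^T$ and $I+F^2$. These three matrices commute with $J_0$, so the three sequences are coherent. The Woodbury formula gives $(\Lambda_l-\Lambda_l')x=\Lambda_lF_1\beta$, where $\beta=(I+F_1^T\Lambda_lF_1)^{-1}F_1^T\Lambda_lx$, and
$$
\beta^T(I+F_1^T\Lambda_lF_1)\beta=x^T(\Lambda_l-\Lambda_l')x\le|x|^2 .
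$$
In the same way $(\Lambda'_l-\Lambda_l'')x=\Lambda'_lF_0\beta'$ with $\beta'^T(I+F_0^T\Lambda'_lF_0)\beta'\le|x|^2$. Apply Lemma \ref{lem:sweep} to $(\Lambda_l),F_1$ and to $(\Lambda_l'),F_0$, and let $\cY'$ be the sum of the two resulting subspaces. It has the stated dimension, and both vectors above are within $\eta|x|$ of it. Now let $x\in S_l(s)$. Then $\Lambda_lx=x$. Since $I+F^2\succeq H/(\eta^2s)$,
$$
|\Lambda_l''x|^2\le x^T\Lambda_l''x\le\eta^2s\,x^TK_l^{-1}x\le\eta^2|x|^2 .
$$
This proves \eqref{c1}.

Second, fix also $i$. Apply Lemma \ref{lem:sweep} to $(\Phi^t_l)$ for $t\in\{8^{i-1},8^i\}$, taking for $F$ an orthonormal basis of $J_0\cY'$ or of $J_1\cY'$. Let $\cY(i,s,\eta)$ be the sum of the four resulting subspaces. By \eqref{cover}, $\Psi^i_ly$ is within $4\eta|y|$ of this sum for all $y\in\cY'$. Hence, for all $l$ and all $x\in S_l(s)$,
\begin{equation}\label{c2}
\dim\cY(i,s,\eta)\le8\eta^{-4}d(\eta^2s),\qquad\dist\big(\Psi^i_lx,\cY(i,s,\eta)\big)\le7\eta|x| .
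\end{equation}

Third, we choose the accuracies. For integers $p\ge-p_0$ put $\eta_p=\epsilon\,2^{-(p+p_0)/3}$ and $\omega_p=7\eta_p$. For $p<-p_0$ put $\omega_p=8^{(p+2)/2}$. Fix absolute constants $\epsilon>0$ and $p_0\in\mathbb N$ such that $\sum_p\omega_p\le1/20$. Let $Q_i$ be the projector onto $\sum_{p\ge-p_0}\cY(i,8^{i+p},\eta_p)$. By \eqref{c2} and \eqref{dsum},
$$
\cost(Q)\le32\tr H\sum_{p\ge-p_0}8^{-p}\eta_p^{-6}\le C\,e_r(\bA)^2,
$$
because the last series is geometric with ratio $1/2$.

It remains to check feasibility. Write $x\in S_l$ as an orthogonal sum $\sum_jx^j$, where $x^j$ lies in the spectral subspace of $K_l$ for $[8^j,8^{j+1})$. We claim that
$$
|(I-Q_i)\Psi^i_lx^j|\le\omega_{j-i}|x^j| .
$$
For $j-i\ge-p_0$ this is \eqref{c2}. Otherwise it follows from $(\Psi_l^i)^2\preceq8^{1-i}G_l$ and $x^{jT}G_lx^j\le8^{j+1}|x^j|^2$. Young's convolution inequality now gives $\sum_i|(I-Q_i)\Psi^i_lx|^2\le|x|^2/400$. With \eqref{frame} we obtain $x^T\Pi_l(Q)x\ge|x|^2/8$ on $S_l$. So each $\Pi_l(Q)$ is $\frac18$-large, and $Q$ is feasible.
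\end{proof}

\section{The Rounding Algorithm}\label{sec:round}

A feasible point of \eqref{sdp} may satisfy the constraints with many tiny eigenvalues. We first replace it by subspaces for which at most $\rho$ eigenvalues are small.

\begin{proposition}\label{prop:round}
From a feasible point $Q$ of \eqref{sdp} one can compute split subspaces $\cY_t$, indexed by $t=2^p$ with integers $|p|\le CL$, such that
$$
\sum_tt\dim\cY_t\le C\cost(Q),\qquad \sum_t\Phi^t_lP_{\cY_t}\Phi^t_l\ \text{ is $c$-large for every $l$}.
$$
\end{proposition}

\begin{proof}
Put $Q_i=0$ for $i\notin\{1,\dots,L\}$, and write
$$
Y_l=[\Psi^1_lQ_1^{1/2},\dots,\Psi^L_lQ_L^{1/2}],\qquad\Pi_l=\Pi_l(Q)=Y_lY_l^T .
$$
Let $\zeta=2^{-32}$. An absolute integer constant $w\ge2560$ will be fixed in Step 2.

\smallskip\noindent
{\bf Step 1: windows.} For $-w\le j\le L$ define
$$
\chi_j=\varphi_{2\cdot8^{j+w}}-\varphi_{2\cdot8^j},\qquad \chi'_j=\varphi_{4\cdot8^{j+w}}-\varphi_{4\cdot8^j},
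$$
$$
X_{j,l}=\chi_j(G_l),\qquad X'_{j,l}=\chi_j'(G_l),\qquad O_{j,l}=I-X'_{j,l}.
$$
The factors $2$ and $4$ keep the poles of $\psi_i$, $\chi_j$ and $\chi_j'$ distinct. Let $W(j)=\{j+1,\dots,j+w+1\}$, and let $Y_{j,l}$ consist of the blocks of $Y_l$ with $i\in W(j)$. Since $\sum_{i\in W(j)}\psi_i\ge\chi_j'$,
\begin{equation}\label{local}
\Pi_l\preceq B_{j,l}:=Y_{j,l}Y_{j,l}^T+O_{j,l}.
\end{equation}
On $[1,8^L]$ we have, with a constant $C_0$ independent of $w$,
\begin{equation}\label{scalar}
\sum_j\chi_j'\le w,\qquad\sum_j\chi_j^2\ge\frac w{10},\qquad
\sum_j\Big(\chi_j^2(1-\chi'_j)+2\sum_{i\in W(j)}\psi_i^2(1-\chi_j)^2\Big)\le C_0 .
\end{equation}
The first sum telescopes. For the other two write $\lambda=8^\tau$. At least $w-1$ indices satisfy $j+1\le\tau\le j+w$, and for them $\chi_j(\lambda)\ge2/3-1/5$. This gives the second bound. For the third, note that $\chi_j$ and $\sum_{i\in W(j)}\psi_i$ are at most $8\min\{1,8^{\tau-j},8^{j+w-\tau}\}$, while $1-\chi_j$ and $1-\chi_j'$ are at most $\min\{1,4\cdot8^{j-\tau}+8^{\tau-j-w}\}$. So the $j$-th term is at most a fixed multiple of $8^{-|\tau-j|}+8^{-|\tau-j-w|}$.

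\smallskip\noindent
{\bf Step 2: the small eigenvalues.} Call $l$ \emph{active} if $\Pi_l$ is not $\frac1w$-large. For active $l$, let $\rho+\delta_l$ be the number of eigenvalues of $\Pi_l$ below $1/16$, and let $m_l$ be the sum of those below $1/w$. Then $\delta_l\ge1$, and fewer than $\delta_l$ eigenvalues lie in $[1/w,1/16)$. The constraint in \eqref{sdp} therefore gives $m_l\ge\delta_l/16$.

Let $g_l$ be the spectral projector of $Y_l^TY_l$ for $[0,1/w)$, and put
$$
V_{j,l}=X_{j,l}Y_lg_l,\qquad s_{j,l}=\|V_{j,l}\|_{\rm F}^2 .
$$
We have $\|Y_lg_l\|_{\rm F}^2=m_l$ and $V_{j,l}V_{j,l}^T\preceq I/w$. By \eqref{scalar}, $\sum_js_{j,l}\ge wm_l/10$. For any vector $u$,
$$
|Y_{j,l}^TX_{j,l}u|^2\le2|Y_{j,l}^Tu|^2+2\sum_{i\in W(j)}|\Psi^i_l(I-X_{j,l})u|^2 .
$$
Each $i$ lies in at most $w+1$ sets $W(j)$. Hence $\sum_jX_{j,l}B_{j,l}X_{j,l}\preceq2(w+1)\Pi_l+C_0I$, and
$$
\sum_j\tr(V_{j,l}^TB_{j,l}V_{j,l})\le(4+C_0)\,m_l .
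$$
Call $(j,l)$ \emph{good} if $l$ is active, $s_{j,l}>0$ and $\tr(V_{j,l}^TB_{j,l}V_{j,l})\le\zeta s_{j,l}$. Fix $w\ge20(4+C_0)/\zeta$. By Markov's inequality, every active $l$ satisfies
\begin{equation}\label{demand}
\sum_{j:\ (j,l)\ \text{good}}1280\,s_{j,l}\ge1280\cdot\frac{wm_l}{20}\ge4w\delta_l .
\end{equation}

\smallskip\noindent
{\bf Step 3: variation in $l$.} For a finite sum $f=\sum_tc_t\varphi_t$ put $\|f\|_*=\sum_t|c_t|$. Then $|f|\le\|f\|_*$ on $[0,\infty)$. For $l\le k$, Lemma \ref{lem:var}(1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{clock0}
\big\|(f(G_k)-f(G_l))Q_i^{1/2}\big\|_{\rm F}^2\le4\|f\|_*\sum_t|c_t|\tr\big(Q_i(\Omega^t_k-\Omega^t_l)\big).
\end{equation}
The right side is the increment of a nondecreasing function of the index, whose total increase is at most $4\|f\|_*^2\tr Q_i$. Suppose that $s$ and all $t$ occurring in $f$ are distinct powers of two. Then \eqref{pf} shows that $\|(1-\varphi_s)f\|_*\le4\sum_t|c_t|\min\{1,t/s\}$. Consequently
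$$
\|\chi_j\psi_i\|_*+\|(1-\chi'_j)\chi_j\psi_i\|_*\le C\min\{1,8^{i-j}\}.
$$
Put $\nu_j=\sum_i\min\{1,8^{i-j}\}^2\tr Q_i$. Then $s_{j,l}\le C\nu_j$, and two geometric series give
\begin{equation}\label{nu}
\sum_j8^j\nu_j\le C\cost(Q).
\end{equation}
Add the inequalities \eqref{clock0} for $f=\chi_j\psi_i$ and $f=(1-\chi_j')\chi_j\psi_i$ over all $i$, and for $f=\psi_i$ over $i\in W(j)$. We obtain a nondecreasing function $\mu_j$ with $\mu_j(L)-\mu_j(0)\le C\nu_j$ such that
\begin{equation}\label{clock}
\|\Xi_k-\Xi_l\|_{\rm F}^2\le|\mu_j(k)-\mu_j(l)|
\end{equation}
for each of the three sequences $\Xi_l=X_{j,l}Y_l$, $\ \Xi_l=O_{j,l}X_{j,l}Y_l$ and $\Xi_l=Y_{j,l}$.

\smallskip\noindent
{\bf Step 4: an interval covering problem.} For each $j$ separately, start with all indices $0,\dots,L$ unassigned and repeat the following as long as possible. Among the unassigned $l$ with $(j,l)$ good, choose one with the largest $s=s_{j,l}$. Create an \emph{item} with window $j$, center $l$ and size $s$. Assign to it every unassigned $k$ with $|\mu_j(k)-\mu_j(l)|\le\zeta s$.

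Measured by $\mu_j$, earlier items have radii at least as large and do not reach the new center. So they can remove only an initial or a final part of the new range. Thus the indices assigned to an item form an interval of integers, and for fixed $j$ these intervals are disjoint. If $(j,k)$ is good, then $k$ is assigned to an item of size at least $s_{j,k}$. The real intervals with midpoints $\mu_j(l)$ and radii $\zeta s/2$ are pairwise disjoint. Since also $s\le C\nu_j$, the sizes of the items of window $j$ sum to at most $C\nu_j/\zeta$.

We now give every item a multiplicity $z$, subject to
$$
\lfloor1280\,s\rfloor\le z\le\lceil1280\,s\rceil,\qquad
\sum_{\text{items whose interval contains }k}z\ge4w\delta_k\quad(k\text{ active}),
$$
so as to minimize the sum of $8^jz$ over all items. By \eqref{demand}, the choice $z=1280\,s$ is feasible. The columns of the constraint matrix have consecutive ones, so it is totally unimodular and an integral optimum can be computed \cite{schrijver}. By \eqref{nu}, this optimum satisfies
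\begin{equation}\label{lpcost}
\sum_{\text{items}}8^jz\le C\cost(Q).
\end{equation}

\smallskip\noindent
{\bf Step 5: vectors for an item.} Consider an item with window $j$, center $l$, size $s$, interval $[l_0,l_1]$ and multiplicity $z\ge1$. Note that $z\ge640\,s$. Write $V=V_{j,l}$. For $k\in[l_0,l_1]$,
$$
O_{j,k}V=O_{j,l}V+(O_{j,k}X_{j,k}Y_k-O_{j,l}X_{j,l}Y_l)g_l-O_{j,k}(X_{j,k}Y_k-X_{j,l}Y_l)g_l .
$$
By goodness and \eqref{clock}, each term on the right has Frobenius norm at most $\sqrt{\zeta s}$. So $\tr(V^TO_{j,k}V)\le3\sqrt\zeta\,s$. Therefore $B=B_{j,l}+O_{j,l_0}+O_{j,l_1}$ satisfies $\tr(V^TBV)\le7\sqrt\zeta\,s$. The spectral subspace of $B$ for $[0,14\sqrt\zeta]$ thus carries at least half of the trace of $VV^T$. Since $VV^T\preceq I/w$, its dimension is at least $ws/2\ge1280\,s$, and hence at least $z$.

Choose $z$ orthonormal vectors $y$ in this subspace. For all $k\in[l_0,l_1]$ they satisfy
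\begin{equation}\label{batch}
y^TO_{j,k}y\le28\sqrt\zeta,\qquad\sum_yy^T\Pi_ky\le57\sqrt\zeta\,z .
\end{equation}
The first bound holds because $O_{j,k}\preceq2O_{j,l_0}+2O_{j,l_1}$ by Lemma \ref{lem:var}(2). The second follows from the first, from \eqref{local}, and from
$$
\sum_y|Y_{j,k}^Ty|^2\le2\sum_y|Y_{j,l}^Ty|^2+2\|Y_{j,k}-Y_{j,l}\|_{\rm F}^2\le28\sqrt\zeta\,z+2\zeta s .
$$
Let $\mathcal Z_j$ be the span of the vectors chosen for all items of window $j$.

\smallskip\noindent
{\bf Step 6: counting eigenvalues.} Put $c_1=1/(400w)$. We claim that
\begin{equation}\label{hard}
\Pi_k+\sum_jX'_{j,k}P_{\mathcal Z_j}X'_{j,k}\quad\text{is $c_1$-large for every $k$}.
\end{equation}
This is clear if $k$ is not active. For active $k$, let the columns of $U$ be the vectors of all items whose interval contains $k$. Their number $n'$ is at least $4w\delta_k$. Let $U'$ have the corresponding columns $X'_{j,k}y$. Each window contributes at most one item, so
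$$
U'U'^T\preceq\sum_jX'_{j,k}P_{\mathcal Z_j}X'_{j,k}\preceq wI .
$$
Let $P$ be the spectral projector of $\Pi_k$ for $[0,1/16)$, which has rank $\rho+\delta_k$. By \eqref{batch},
$$
\|U-PU'\|_{\rm F}\le\|(I-P)U\|_{\rm F}+\|U-U'\|_{\rm F}\le(\sqrt{912}+\sqrt{28})\,\zeta^{1/4}\sqrt{n'}\le\sqrt{n'}/4 .
$$
So $PU'$ has $n'$ columns, squared Frobenius norm at least $n'/2$, and squared spectral norm at most $w$. It therefore has at least $n'/(4w)\ge\delta_k$ singular values not smaller than $1/2$. Let $\mathcal V$ be the span of the corresponding left singular vectors. It lies in the range of $P$.

Suppose that \eqref{hard} fails. Then $u^T(\Pi_k+U'U'^T)u<c_1$ for all unit vectors $u$ of some subspace of dimension $\rho+1$. These vectors satisfy $|(I-P)u|\le4\sqrt{c_1}$, so $P$ is injective on that subspace. By counting dimensions, one of them has $Pu\in\mathcal V$. For this $u$,
$$
\tfrac1{20}\ge\sqrt{c_1}>|U'^Tu|\ge\tfrac12\sqrt{1-16c_1}-4\sqrt{wc_1}>\tfrac14,
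$$
a contradiction. This proves \eqref{hard}.

Finally, let $\mathcal Q_i$ be the spectral subspace of $Q_i$ for $[c_1/2,1]$. Then $\dim\mathcal Q_i\le2\tr Q_i/c_1$. By \eqref{frame} and \eqref{hard}, the matrix
$$
\sum_i\Psi^i_kP_{\mathcal Q_i}\Psi^i_k+\sum_jX'_{j,k}P_{\mathcal Z_j}X'_{j,k}
$$
is $\frac{c_1}2$-large. Each term has the form $(\Phi^t_k-\Phi^{t'}_k)P_{\mathcal Z}(\Phi^t_k-\Phi^{t'}_k)$, which is at most $2\Phi^t_kP_{\mathcal Z}\Phi^t_k+2\Phi^{t'}_kP_{\mathcal Z}\Phi^{t'}_k$. Each $t$ occurs in at most two terms. Let $\cY_t$ be the smallest split subspace containing the subspaces of these terms. The proposition follows with $c=c_1/8$. The cost bound comes from \eqref{lpcost}, since $8^w$ is an absolute constant.
\end{proof}

Next we convert these subspaces into a single weight matrix.

\begin{proposition}\label{prop:weight}
From subspaces as in Proposition \ref{prop:round} one can compute a positive definite $Z\in\R^{m\times m}$ with $\tr Z\le C\sum_tt\dim\cY_t$ such that $\bA'=Z^{-1/2}\bA$ satisfies $\sigma_{\rho+1}(A'(\gamma))\le2$ for all $\gamma\in(0,1]$.
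\end{proposition}

\begin{proof}
First we construct pairs $(l_\nu,y_\nu)$ such that
\begin{equation}\label{atoms}
\sum_\nu y_\nu^TG_{l_\nu}y_\nu\le C\sum_tt\dim\cY_t,\qquad R_l:=\sum_\nu T_{ll_\nu}y_\nu y_\nu^TT_{ll_\nu}\ \text{ is $1$-large for all $l$}.
\end{equation}
Let $\eta\le2^{-14}$ be a power of two and $h$ a positive integer, both to be fixed below. Put $\eta_j=8^{-j}\eta$. For each $t$ start from $t_0=t$ and $\cY^0=\cY_t$, and do the following for $j=0,\dots,h-1$. Apply Lemma \ref{lem:sweep} twice to $(\Phi_l^{t_j})$ with accuracy $\eta_j$, taking for $F$ an orthonormal basis of $J_0\cY^j$ and one of $J_1\cY^j$. Let $\cY^{j+1}$ be the sum of $\cY^j$ and the two resulting subspaces, and let $t_{j+1}=\eta_j^3t_j$.

Stage $j$ produces at most $\eta_j^{-2}\dim\cY^j$ pairs, so $\dim\cY^{j+1}\le3\eta_j^{-2}\dim\cY^j$. Each pair satisfies $y_\nu^TG_{l_\nu}y_\nu\le t_j$, because $y_\nu y_\nu^T\preceq\Phi^{t_j}_{l_\nu}$. Moreover
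\begin{equation}\label{chaincost}
\sum_j32^j\,t_j\,\eta_j^{-2}\dim\cY^j\le2\eta^{-2}\,t\dim\cY_t,
\end{equation}
since consecutive terms have ratio at most $6144\,\eta_j\le1/2$. Let $R^{t,j}_l$ be formed as in \eqref{atoms} from the pairs of stage $j$.

Fix $l$ and a vector $u$, and put $\alpha_j=|P_{\cY^j}\Phi^{t_j}_lu|$. Write $\Phi=\Phi_l^{t_j}$ and $\Phi'=\Phi_l^{t_{j+1}}$. Let $\Phi=\Gamma+D$ be the decomposition belonging to either matrix $F$ of stage $j$. By \eqref{pf}, $\Phi-\Phi'=(1-\eta_j^3)\Phi(I-\Phi')$, so
$$
F^T\Phi u=F^T\Phi'u+(1-\eta_j^3)\big(F^T\Gamma u-F^T\Gamma\Phi'u+F^TD(I-\Phi')u\big).
$$
The ranges of $F$ and $\Gamma$ lie in $\cY^{j+1}$, so $|F^T\Phi'u|$ and $|F^T\Gamma\Phi'u|$ are at most $\alpha_{j+1}$. Also $|F^T\Gamma u|^2\le u^TR^{t,j}_lu$. Since $F^TDF\preceq2\eta_j^2I$ and $D\preceq\Phi$,
$$
|F^TD(I-\Phi')u|^2\le2\eta_j^2\,u^T\Phi(I-\Phi')^2u\le4\eta_j^2\,u^T(\Phi-\Phi')u .
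$$
Adding the bounds for the two matrices $F$ gives
$$
\alpha_j\le4\alpha_{j+1}+2\big(u^TR^{t,j}_lu\big)^{1/2}+4\eta_j\big(u^T(\Phi^{t_j}_l-\Phi_l^{t_{j+1}})u\big)^{1/2}.
$$
We also have $\alpha_h\le t_h|u|$, because $G_l\succeq I$. Iterate the inequality, apply the Cauchy--Schwarz inequality with weights $2^{-j}$, and sum over $t$. The numbers $t$ are distinct powers of two, so telescoping gives $\sum_t(\Phi^{t_j}_l-\Phi_l^{t_{j+1}})\preceq3\log_2(1/\eta_j)I$. We obtain, with $C_1$ independent of $\eta$ and $h$,
$$
\sum_t\Phi^t_lP_{\cY_t}\Phi^t_l\preceq C_1\sum_{t,j}32^jR^{t,j}_l+C_1\Big(\sum_{j\ge0}32^j\eta_j^2\log_2\frac1{\eta_j}+16^h\sum_tt_h^2\Big)I .
$$
The first sum in the bracket tends to zero with $\eta$, and $t_h\le2^{-42h}t$. So an absolute $\eta$ and some $h\le CL$ make the last term at most $\frac c2I$. Then $C_1\sum_{t,j}32^jR_l^{t,j}$ is $\frac c2$-large. Multiplying the vectors of stage $j$ by $(2C_132^j/c)^{1/2}$ and using \eqref{chaincost}, we obtain \eqref{atoms}.

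Second, split $\xi_\nu=M_{l_\nu}y_\nu\in\R^{4m}$ into four blocks $\xi_{\nu,0},\dots,\xi_{\nu,3}\in\R^m$, and put
$$
Z=I+4\sum_\nu\sum_{a=0}^3\xi_{\nu,a}\xi_{\nu,a}^T .
$$
The real representation of $Z$ is $\hat Z=I_4\otimes Z$. By \eqref{transport} and the Cauchy--Schwarz inequality,
$$
M_lR_lM_l^T=\sum_\nu T_{l_\nu l}\,\xi_\nu\xi_\nu^T\,T_{l_\nu l}\preceq\hat Z .
$$
The matrix $R_l$ dominates a projector of rank $N-\rho$, and $A'(2^{-l})=\hat Z^{-1/2}M_l$. Hence $\sigma_{\rho+1}(A'(2^{-l}))\le1$ for $0\le l\le L$. For $2^{-l-1}\le\gamma\le2^{-l}$, the bound $2$ follows from \eqref{scale}. For $\gamma\le2^{-L}$, it follows from $\|A'(\gamma)-A'(2^{-L})\|\le2^{-L}\|\bA\|\le1$.

The case $l=0$ and \eqref{normal} give $\tr Z\ge\|Z\|\ge\sigma_{r+1}(\bA)^2\ge4m$. Therefore $\tr Z\le\frac43(\tr Z-m)=\frac{16}3\sum_\nu|\xi_\nu|^2$, and \eqref{atoms} completes the proof.
\end{proof}

The steps are collected in Algorithm \ref{alg}. If $\rank(\bA)\le r$, then $\bX=\bA$ solves \eqref{main} and nothing has to be done.

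\begin{algorithm}[!h]
\caption{Pure rank-$r$ approximation by convex relaxation}\label{alg}
\textbf{Input:} a pure $\bA\in\Hq^{m\times n}$ and an integer $r$ with $1\le r<\rank(\bA)$.\\
~~1: Scale $\bA$ so that \eqref{normal} holds.\\
~~2: Find a feasible point $Q$ of \eqref{sdp} with $\cost(Q)\le v_r(\bA)+1$.\\
~~3: Round $Q$ to subspaces $\cY_t$ by Proposition \ref{prop:round}.\\
~~4: Form the weight $Z$ by Proposition \ref{prop:weight}.\\
~~5: Apply Proposition \ref{prop:spec} with $\theta=2$ to $Z^{-1/2}\bA$, obtaining $\bX'$.\\
\textbf{Output:} $\bX=Z^{1/2}\bX'$, with the scaling of line 1 undone.
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following properties. Let $\bA\in\Hq^{m\times n}$ be pure and let $1\le r<\rank(\bA)$.
\begin{enumerate}[(1)]
\item The output of Algorithm \ref{alg} satisfies
$$
\re(\bX)=0,\qquad\rank(\bX)\le r,\qquad\|\bA-\bX\|_{\rm F}\le C\,e_r(\bA).
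$$
\item The algorithm is deterministic. Its number of exact arithmetic operations, comparisons and eigenvalue decompositions is polynomial in $m$, $n$ and $\log(\sigma_1(\bA)/\sigma_{r+1}(\bA))$.
\item Under the normalization \eqref{normal}, $c\,e_r(\bA)^2\le v_r(\bA)\le C\,e_r(\bA)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiplication by the real invertible matrix $Z^{1/2}$ preserves purity and rank. For any feasible $Q$, Propositions \ref{prop:spec}, \ref{prop:round} and \ref{prop:weight} give
$$
e_r(\bA)^2\le\|\bA-\bX\|_{\rm F}^2\le\tr Z\cdot\|Z^{-1/2}\bA-\bX'\|^2\le818^2\tr Z\le C\cost(Q).
$$
Together with Theorem \ref{thm:lower} and $e_r(\bA)\ge1$, this proves (1) and (3).

For (2), note that $L=O(\log(m+n)+\log(\sigma_1/\sigma_{r+1}))$. By \eqref{frame}, every $Q$ with $0.9I\preceq Q_i\preceq I$ is feasible. So the feasible set of \eqref{sdp} contains a Euclidean ball of radius $1/20$ and lies in one of radius $\sqrt{LN}$. The objective is at most $8^{L+1}N$ on it, and eigenvectors provide a separating hyperplane for each infeasible point. The ellipsoid method therefore performs line 2 in polynomially many steps \cite{gls}. Line 3 involves $O(L^2)$ items and one linear program with integer data of polynomial length. Line 4 calls Lemma \ref{lem:sweep} $O(L^2)$ times, and each call has at most $(L+1)N$ steps. Line 5 is polynomial by Proposition \ref{prop:spec}.
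\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We now show that the ratio cannot be brought arbitrarily close to one. The notation of this section is independent of that of Sections \ref{sec:relax} and \ref{sec:round}. We use two known results.

\begin{lemma}[Berman and Karpinski \cite{bk}]\label{lem:pcp}
There is $\epsilon_0>0$ for which the following problem is NP-hard. Given a graph with $n$ vertices and maximum degree at most three, and an integer $s$, distinguish the case that it has an independent set of size $s$ from the case that all its independent sets have size less than $s-\epsilon_0n$.
\end{lemma}

\begin{lemma}[Kazhdan's property (T), see \cite{bhv}]\label{lem:T}
Let $g_1,\dots,g_6$ be the elementary matrices $I+e_ae_b^T$, $a\ne b$, in $\mathrm{SL}_3(\mathbb Z)$. In every orthogonal representation of this group, the distance from a vector $x$ to the subspace of fixed vectors is at most $C\max_a|g_ax-x|$.
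\end{lemma}

We first embed a real problem with nested rank constraints into \eqref{main}. Let $B$ be a real matrix with columns $b_1,\dots,b_r$. Suppose that the column indices are partitioned into sets $\mathcal F$ and $\mathcal D$, with $b_l=0$ for $l\in\mathcal F$. Define
$$
d(B)^2=\min_{(f_k)_{k\in\mathcal F}}\ \sum_{l\in\mathcal D}\dist\big(b_l,\operatorname{span}\{f_k:k\in\mathcal F,\ k<l\}\big)^2 .
$$
By the Gram--Schmidt process, we may take the nonzero vectors $f_k$ to be orthonormal.

\begin{lemma}\label{lem:embed}
Let $\beta=\|B\|_{\rm F}$, $\tau\ge100(\beta^2+r)$ and $\Sigma=\diag(\tau^2,\tau^4,\dots,\tau^{2r})$. Let $I_{\mathcal D}$ consist of the columns of $I_r$ indexed by $\mathcal D$. Then
$$
\bA=\begin{pmatrix}\Sigma\,\qi&\tau I_r\,\qj&\tau I_{\mathcal D}\,\qk\\ B\,\qj&0&0\end{pmatrix}
\qquad\text{satisfies}\qquad|e_r(\bA)-d(B)|\le1 .
$$
\end{lemma}

\begin{proof}
Take optimal vectors $f_k$, the nonzero ones being orthonormal. Let $B'$ have the columns $\tau^{-1/2}f_k$ for $k\in\mathcal F$. For $l\in\mathcal D$, let its column be the projection of $b_l$ onto the span of the earlier $f_k$. Then $B'(I_{\mathcal D}-\Lambda)=0$ for a matrix $\Lambda$ with $\|\Lambda\|_{\rm F}\le\tau^{1/2}\beta$ whose entry $\Lambda_{kl}$ vanishes unless $k<l$. Let $\Sigma_{\mathcal D}=I_{\mathcal D}^T\Sigma I_{\mathcal D}$ and
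$$
\bX=\begin{pmatrix}\Sigma\,\qi&\tau I_r\,\qj&\tau\Sigma(I_{\mathcal D}-\Lambda)\Sigma_{\mathcal D}^{-1}\,\qk\\ B'\,\qj&-\tau B'\Sigma^{-1}\,\qi&0\end{pmatrix}.
$$
This matrix is pure. Its second block row is $B'\Sigma^{-1}\qk$ times the first, so its rank is $r$. Moreover
$$
\|\bA-\bX\|_{\rm F}\le d(B)+\tau^{-1/2}\sqrt r+\tau^{-1/2}\beta+\tau^{-1}\|B'\|_{\rm F}\le d(B)+1 .
$$

Conversely, let $\bX$ be optimal in \eqref{main}. Deleting $B$ from $\bA$ gives a feasible point, so $\|\bA-\bX\|_{\rm F}\le\beta$. The leading $r\times r$ block of $\bX$ is therefore $\Sigma(\qi I+\boldsymbol\Delta)$ with $\|\boldsymbol\Delta\|\le\beta/\tau^2$, and it is invertible. Hence the second block row of $\bX$ is $\mathbf U=U_0+U_1\qi+U_2\qj+U_3\qk$ times the first, for some $\mathbf U$. The lower left block $\mathbf U\Sigma(\qi I+\boldsymbol\Delta)$ has Frobenius norm at most $2\beta$, so $\|\mathbf U\Sigma\|_{\rm F}\le4\beta$. Comparing $\qj$-components, we see that $B''=U_3\Sigma$ satisfies
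$$
\|B-B''\|_{\rm F}\le e_r(\bA)+4\beta^2/\tau^2 .
$$
Both block rows of $\bX$ are pure. Taking the real part of the second one gives
$$
[U_1\ U_2\ U_3]\,\big(\diag(\Sigma,\tau I_r,\tau I_{\mathcal D})+E\big)=0
$$
for a real matrix $E$ with $\|E\|\le\beta$. Let $U_{\mathcal F}$ consist of the columns of $U_3$ indexed by $\mathcal F$. Solving for the other columns yields $[U_1\ U_2\ U_3I_{\mathcal D}]=U_{\mathcal F}\Theta$ with $\|\Theta\|\le\beta/(\tau-\beta)\le1$. Thus the columns of $B''$ satisfy
$$
b_l''=\sum_{k\in\mathcal F}\tau^{2(l-k)}\theta_{kl}\,b_k'',\qquad\sum_k\theta_{kl}^2\le1\qquad(l\in\mathcal D).
$$
The terms with $k>l$ contribute a vector of norm at most $4\beta/\tau^2$. The choice $f_k=b''_k$ now shows that $d(B)\le e_r(\bA)+4\beta(\beta+\sqrt r)/\tau^2\le e_r(\bA)+1$.
\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute $\epsilon_1>0$ such that it is NP-hard to approximate $e_r(\bA)$ within the factor $1+\epsilon_1$, given $r$ and a pure $\bA$ with rational entries written in binary. In particular, \eqref{main} has no polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$.
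\end{theorem}

\begin{proof}
Take an instance of Lemma \ref{lem:pcp}, with adjacency matrix $W$. We may assume that $n$ exceeds any fixed constant. Choose a prime $q\in[n,2n]$, and put $k=q^2+q+1$ and $K=nk$. The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively on the $k$ points of the projective plane over $\mathbb F_q$. Let $\pi$ be this permutation representation. The matrices commuting with it are spanned by $I_k$ and the projector $J$ onto the constant vectors. Let $\Theta$ be the cyclic shift of $\R^k$. On $\R^n\otimes\R^k$ define the orthogonal matrices
$$
u_3=I,\qquad u_4=\diag(\Theta,\Theta^2,\dots,\Theta^n),\qquad u_{4+a}=I_n\otimes\pi(g_a)\quad(1\le a\le6).
$$

Let $\Gamma$ be the symmetric $10\times10$ block matrix with diagonal blocks $I_K$ whose other nonzero blocks are given by
$$
20\,\Gamma_{21}=W\otimes I_k,\qquad20\,\Gamma_{a1}=I_K,\qquad20\,\Gamma_{a2}=u_a\qquad(3\le a\le10)
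$$
and by symmetry. It is positive definite by block diagonal dominance. Let $V_1,\dots,V_{10}$ be the block columns of $\Gamma^{1/2}$, so that $V_a^TV_b=\Gamma_{ab}$. Let $E_a=V_aV_a^T$, a projector of rank $K$ in $\R^{10K}$, and let $E_{11}=I$. Put $k_1=k_2=sk$ and $k_a=K-sk$ for $a\ge3$.

The matrix $B$ consists of ten consecutive groups of columns. Group $a$ has $k_a$ zero columns, which belong to $\mathcal F$, followed by the columns of $[E_a,\ I-E_{a+1}]$, which belong to $\mathcal D$. Since $\sum_ak_a\le10K$, we may take all $f_l$ orthonormal. Let $P_a$ be the projector onto the span of those of group $a$. The objective defining $d(B)^2$ is
$$
\sum_{a=1}^{10}\tr\big((E_a+I-E_{a+1})(I-P_1-\dots-P_a)\big).
$$
Since $\sum_{b\ge a}(E_b+I-E_{b+1})=E_a+(10-a)I$, summation by parts gives
\begin{equation}\label{loss}
d(B)^2=c_*+\min\sum_{a=1}^{10}\|(I-E_a)P_a\|_{\rm F}^2,\qquad c_*=91K-\sum_{a=1}^{10}(11-a)k_a .
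\end{equation}
The minimum is over mutually orthogonal projectors $P_a$ of ranks $k_a$, and $36K\le c_*\le91K$.

First suppose that $S$ is an independent set of size $s$. Let $D_S$ be the coordinate projector of $\R^n$ onto $S$. Take $P_a=V_a(D_S\otimes I_k)V_a^T$ for $a=1,2$, and $P_a=V_a(I-D_S\otimes I_k)V_a^T$ for $a\ge3$. These projectors are mutually orthogonal, because $D_SWD_S=0$ and every $u_a$ commutes with $D_S\otimes I_k$. Hence $d(B)^2=c_*$.

Next suppose that the minimum in \eqref{loss} is at most $\epsilon^2K$, where $0<\epsilon<1$ is a constant and $k\ge1/\epsilon$. Write $X\approx Y$ for $\|X-Y\|_{\rm F}^2\le C\epsilon K$, with $C$ independent of $\epsilon$. Put $p_a=V_a^TP_aV_a$. Then $0\preceq p_a\preceq I$, $\tr p_a\ge k_a-\epsilon^2K$ and $\|V_ap_aV_a^T-P_a\|_{\rm F}\le2\epsilon\sqrt K$. It follows that
\begin{equation}\label{orth}
p_a^2\approx p_a,\qquad\|p_a\Gamma_{ab}p_b\|_{\rm F}\le4\epsilon\sqrt K\quad(a\ne b).
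\end{equation}
For $a\ge3$ and $b\le2$, the matrix $u=20\,\Gamma_{ab}$ is orthogonal and $k_a+k_b=K$. Therefore
$$
\|I-p_a-up_bu^T\|_{\rm F}^2\le K-\tr p_a-\tr p_b+2\tr(p_aup_bu^T)\le C\epsilon K .
$$
Thus $p_1\approx I-p_a\approx u_ap_2u_a^T$ for all $a\ge3$. The case $a=3$ gives $p_2\approx p_1$, and so $p_1\approx u_ap_1u_a^T$ for all $a\ge3$.

Apply Lemma \ref{lem:T} to conjugation by $I_n\otimes\pi$. It shows that $p_1\approx X\otimes I_k+X'\otimes J$, where the right side is the average of $p_1$ over the finite image of the group. This average has spectral norm at most one, so $\|X\|\le1$ and $\|X'\otimes J\|_{\rm F}^2\le4n\le4\epsilon K$. Hence $p_1\approx X\otimes I_k$. Since $k>n$,
$$
\|u_4(X\otimes I_k)-(X\otimes I_k)u_4\|_{\rm F}^2=2k\sum_{v\ne v'}X_{vv'}^2 ,
$$
so we may replace $X$ by its diagonal. Since $p_1^2\approx p_1$, we may then round the diagonal entries to $0$ or $1$. This gives a vertex set $S$ with $p_1\approx p_2\approx D_S\otimes I_k$. Taking traces, we get $|S|\ge s-C\sqrt\epsilon\,n$. By \eqref{orth}, $\|D_SWD_S\|_{\rm F}^2\le C\epsilon n$, so $S$ spans at most $C\epsilon n$ edges. Removing one endpoint of each leaves an independent set of size at least $s-C\sqrt\epsilon\,n$.

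Fix $\epsilon$ with $C\sqrt\epsilon\le\epsilon_0$. In the two cases of Lemma \ref{lem:pcp} we then have $d(B)^2=c_*$ and $d(B)^2\ge(1+\epsilon^2/91)c_*$, respectively. Round the columns of $B$ indexed by $\mathcal D$ to rational vectors, with total Frobenius error at most one. This changes $d(B)$ by at most one. Lemma \ref{lem:embed} with an integer $\tau$ now produces, in polynomial time, a rational pure matrix $\bA$ with $|e_r(\bA)-d(B)|\le2$. Since $c_*\ge36K$ is large, a constant relative gap remains.
\end{proof}

\section{Conclusion}\label{sec:con}

The nearest pure quaternion matrix of rank $r$ can be approximated in the Frobenius norm within an absolute constant factor, with no increase of the rank, in polynomially many exact operations. It cannot be approximated arbitrarily well in polynomial time unless $\mathrm P=\mathrm{NP}$.

Three questions remain. The best ratio is unknown, and our two constants are very far apart, mainly because of the factor $8^w$ in Proposition \ref{prop:round}. We have not analyzed Algorithm \ref{alg} in floating point arithmetic. Finally, the hard instances have exponentially large entries, so Theorem \ref{thm:hard} does not exclude an approximation scheme for images with a bounded number of bits per pixel.

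\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:forms}}:
We first subtract positive semidefinite matrices of norm less than $\eta$ from $F$ and $G$, so that both become invertible and $G^{-1}F$ has simple eigenvalues. To do this, make $G$ invertible by subtracting a small multiple of $I$. Then choose a positive definite $D$ commuting with $G$ such that $G^{-1}D$ has simple eigenvalues. The determinant and the discriminant of $G^{-1}(F-\epsilon D)$ are nonzero polynomials in $\epsilon$, so one of polynomially many small values of $\epsilon$ works. It suffices to treat the new pair, for which every $(1-\tau)F+\tau G$, $0\le\tau\le1$, has at least $k$ positive eigenvalues.

Eigenvectors of $G^{-1}F$ for different eigenvalues are orthogonal with respect to both bilinear forms. So the space splits, orthogonally for both forms, into lines and into planes $\{\re(zv):z\in\mathbb C\}$, where $v$ is an eigenvector for a nonreal eigenvalue $\lambda$. On such a plane the forms equal $\frac12\re(z^2\lambda\,v^TGv)$ and $\frac12\re(z^2\,v^TGv)$, with $v^TGv\ne0$. Thus the plane contains a vector on which both are positive, and every convex combination has exactly one positive eigenvalue on it. Take one such vector from each plane, and one from each line on which both forms are positive. Suppose that $k'>0$ further vectors are needed.

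On a line where $(F,G)$ has the signs $(+,-)$, the combination is positive exactly for $\tau<a$, with some $a\in(0,1)$. On a line with the signs $(-,+)$, it is positive exactly for $\tau>b$, with some $b\in(0,1)$. Order these numbers as $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. The hypothesis says that
$$
\#\{i:a_i>\tau\}+\#\{i:b_i<\tau\}\ge k'\qquad(0\le\tau\le1).
$$
The cases $\tau=0$ and $\tau=1$ show that both lists have at least $k'$ members. The case $\tau=a_i$ shows that $b_{k'+1-i}<a_i$ for $i\le k'$. Let the forms take the values $(f,-g)$ and $(-f',g')$ on vectors $v$ and $v'$ spanning these two lines. The last inequality means that $f'/f<g'/g$. If $\alpha^2$ lies strictly between these ratios, both forms are positive on $\alpha v+v'$. This yields the remaining $k'$ vectors. All chosen vectors are mutually orthogonal for both forms, so both are positive definite on their span. \qed

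\vspace{3mm}
\noindent{\bf Proof of Proposition \ref{prop:spec}}:
By scaling, let $\theta=1$. For $\mathbf B=B_0+B_1\qi+B_2\qj+B_3\qk$, let $\row(\mathbf B)=[B_0,-B_1,-B_2,-B_3]$ be the first block row of $\hat B$. The map $\row$ is a real linear bijection, and
$$
\|\mathbf B\|\le2\|\row(\mathbf B)\|,\qquad\re(\mathbf B\mathbf D^*)=\row(\mathbf B)\row(\mathbf D)^T .
$$
The case $\gamma=1$ of the hypothesis gives $\sigma_{r+1}(\bA)\le1$. Let $\mathbf U$ and $\mathbf V$ contain $r$ leading left and right singular vectors of $\bA$, and let $\Sigma$ be diagonal with the entries $\max\{\sigma_i(\bA),1\}$, $i\le r$. Then $\mathbf Y=\mathbf U\Sigma\mathbf V^*$ satisfies $\|\bA-\mathbf Y\|\le1$. Put $U=\row(\mathbf U)$, $V=\row(\mathbf V)$, $\hat\Sigma=I_4\otimes\Sigma$ and
$$
\mathcal M_\gamma=\begin{pmatrix}\gamma\hat\Sigma&\hat\Sigma V^T\\ U\hat\Sigma&0\end{pmatrix}.
$$

We claim that $\sigma_{4r+1}(\mathcal M_\gamma)\le4$ for all $\gamma>0$. For $\gamma\ge1$, replace the zero block by $\gamma^{-1}U\hat\Sigma V^T=\gamma^{-1}\re(\mathbf Y-\bA)$. This has norm at most one and lowers the rank to $4r$. For $\gamma\le1$, let $e$ denote the inclusion of the coordinates $x_0$, and let $D=\gamma J_0+J_1$. Then
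$$
\begin{pmatrix}\gamma\hat A&\hat Ae\\ e^T\hat A&0\end{pmatrix}=\begin{pmatrix}D\\ e^T\end{pmatrix}A(\gamma)\begin{pmatrix}D&e\end{pmatrix},
$$
so $\sigma_{4r+1}$ of the left side is at most $2$. Replacing $\hat A$ by $\hat Y$ changes that side by at most $2$ in norm and turns it into $\diag(\hat U,I)\,\mathcal M_\gamma\diag(\hat V^T,I)$. Here $\hat U$ and $\hat V$ are the real representations of $\mathbf U$ and $\mathbf V$, which have orthonormal columns. The claim follows.

On $\R^{4r}\times\R^n$ consider the quadratic forms
$$
f(x,y)=25|y|^2-|\hat\Sigma(x+V^Ty)|^2,\qquad g(x,y)=25|x|^2-|U\hat\Sigma x|^2 .
$$
With $\mu=\gamma^{-2}$ and $z=(x/\gamma;y)$ we have $f+\mu g=25|z|^2-|\mathcal M_\gamma z|^2$. By the claim, for $\mu\ge1/100$ this form has at least $n$ eigenvalues not smaller than $0.09$. Lemma \ref{lem:forms} gives an $n$-dimensional subspace on which $f+g/100$ and $f+\|\Sigma\|^2g$ are both positive definite. On it,
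$$
|\hat\Sigma(x+V^Ty)|\le5|y|+\tfrac12|x|,\qquad|U\hat\Sigma x|^2\le25|x|^2+25|y|^2/\|\Sigma\|^2 .
$$
Since $\hat\Sigma\succeq I$ and $\|V\|\le1$, the first inequality gives $|x|\le12|y|$. So the subspace is a graph $x=-Ky$, with $\|K\|\le12$ and $\|\hat\Sigma(V^T-K)\|\le11$.

Let $K'$ be obtained from $K$ by setting its singular values below $1/\|\Sigma\|$ to zero, and let $P$ be the projector onto the range of $K'$. Then $\|\hat\Sigma(V^T-K')\|\le12$. Every $x$ in the range of $K'$ equals $-Ky$ for some $y$ with $|y|\le\|\Sigma\|\,|x|$. So the second inequality gives $\|U\hat\Sigma P\|\le\sqrt{50}<8$.

Define $\mathbf B\in\Hq^{m\times r}$ and $\mathbf D\in\Hq^{n\times r}$ by $\row(\mathbf B)=U\hat\Sigma(I-P)$ and $\row(\mathbf D)=K'^T$. Then $\bX=\mathbf B\mathbf D^*$ has rank at most $r$, and $\re(\bX)=U\hat\Sigma(I-P)K'=0$. Finally,
$$
\|\mathbf Y-\bX\|\le\|(\mathbf V-\mathbf D)\Sigma\|+\|\mathbf U\Sigma-\mathbf B\|\,\|\mathbf D\|\le24+16\cdot24=408,
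$$
and so $\|\bA-\bX\|\le409$. \qed

\end{document}
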